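# Computable oracle variable selection in high-dimensional joint location, scale, skewness and tail models with a skew-t-normal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing oracle theorem for joint location, scale and skewness regression with *skew-t-normal* (StN) errors concerns an unspecified local maximizer of a non-concave penalized likelihood, in fixed dimension and with known degrees of freedom. We give a polynomial-time procedure that starts at zero, allows the number $p$ of coefficients to exceed the sample size $n$, and allows a fourth regression for the degrees of freedom. We assume bounded covariates, known bounds on their sparse eigenvalues, and true linear predictors in a known compact set. With $s$ nonzero coefficients, the estimation error is of order $\sqrt{s\log(ep/s)/n}$. If $s=o(\sqrt n)$, the active variables are selected consistently at signal strength of order $\sqrt{\log p/n}$ as $p\to\infty$. If, moreover, the degrees of freedom stay above a constant larger than two, the estimator has the efficient oracle limit law. Under this tail condition, lower bounds match both rates when $s^2\log p\le n$ and $p/s$ is large. The main step is to show that the StN family has an unbiased estimating function whose mean points towards the true parameter from every point of the parameter space.

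AMS 2000 subject classifications: Primary 62F12; Secondary 62J07.

Keywords and phrases: Estimating function, High-dimensional regression, Joint location, scale and skewness models, Oracle property, Skew-t-normal distribution, Variable selection.

## 1. INTRODUCTION

The skew-t-normal distribution of Gómez et al. (2007) applies the skewing mechanism of Azzalini (1985) to a Student density. It has separate parameters for location, scale, asymmetry and tail weight. In a regression problem each of them may depend on covariates, as in the framework of Rigby and Stasinopoulos (2005), and one then wants to know which covariates act on which parameter.

Wu, Tian, Zhang and Ma (2017) studied this question for the first three parameters. They proved that the penalized likelihood has a $\sqrt n$-consistent local maximizer with the oracle property of Fan and Li (2001). Their dimension is fixed, their degrees of freedom are known and exceed two, and their limiting Fisher information is assumed to be nonsingular. They left a growing dimension as an open problem. Li, Wu and Ma (2017) gave a parallel result for skew-normal errors.

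In high dimensions the main obstacle is that the likelihood is not concave. For normal errors with a log-linear variance, Sharpnack and Kolar (2014) proved the existence of local optimizers with oracle properties. Städler et al. (2010) obtained oracle inequalities for global optimizers of non-concave penalized likelihoods. Neither type of result ensures that an algorithm finds the estimator. Such guarantees are available under restricted strong convexity (Loh and Wainwright, 2015) or from a good initial estimator (Fan et al., 2014). We know of no result that supplies either ingredient for the StN model.

This paper gives a procedure that needs no initial estimator. Under bounded covariates, a sparse eigenvalue condition, and true linear predictors in a known compact set, we prove the following.

1. After $O(\log n)$ thresholding steps from zero, the error is of order $\sqrt{s\log(ep/s)/n}$. The degrees of freedom may be unknown, may depend on covariates, and may lie in any compact subset of $(0,\infty)$.
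2. For $s=o(\sqrt n)$, selection is consistent at signal strength of order $\sqrt{\log p/n}$ as $p\to\infty$. When the degrees of freedom stay above a constant larger than two, one scoring step gives the efficient oracle limit law. Nonsingularity of the information is a conclusion.
3. Under this tail condition and stronger restrictions on sparsity and signal, the same procedure followed by Newton–Raphson iterations finds the oracle local maximizer of the SCAD-penalized likelihood.

The new ingredient is Proposition 1, which provides a substitute for the score whose mean always points towards the truth. Replacing a score by a monotone vector field is an idea developed for generalized linear models by Kakade et al. (2011) and Juditsky and Nemirovski (2019). Zhu et al. (2025) use its one-point version, the strong Minty condition. In those works the field comes from the conditional mean and a suitable link. Here one scalar response must determine four predictors, and we obtain the field by a separation argument and an analysis of the two tails. The decreasing thresholds in our algorithm, and the aim of a sharper bound for strong signals, come from Ndaoud (2020), who treated linear regression. The final scoring step is Le Cam's one-step construction.

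Section 2 presents the model, the estimators and their properties. Section 3 gives the algorithm and its tuning. Section 4 contains lower bounds, and Section 5 concludes. Proposition 1 is proved in Appendix A and the theorems in Appendix B.

## 2. VARIABLE SELECTION IN JOINT LOCATION, SCALE, SKEWNESS AND TAIL MODELS

### 2.1 The joint model with skew-t-normal distribution

Write $t_\nu$ for the Student density, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. We index the $\mathrm{StN}(\mu,\sigma^2,\lambda,\nu)$ density by $\eta=(\mu,\log\sigma^2,\lambda,\log\nu)^\top\in\mathbb R^4$:

$$
f_\eta(y)=\frac2\sigma\,t_\nu\Big(\frac{y-\mu}\sigma\Big)\Phi\Big(\lambda\frac{y-\mu}\sigma\Big).\tag{1}
$$

Expectation under $f_\eta$ is denoted by $E_\eta$. The model is

$$
\begin{cases}
Y_i\overset{\rm ind}\sim\mathrm{StN}(\mu_i,\sigma_i^2,\lambda_i,\nu_i),\quad i=1,\dots,n,\\
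\mu_i=x_i^\top\beta,\qquad \log\sigma_i^2=z_i^\top\gamma,\\
\lambda_i=w_i^\top\alpha,\qquad \log\nu_i=\log\nu_*+v_i^\top\delta,
\end{cases}\tag{2}
$$

where $\nu_*$ is a known reference value. Omitting $\delta$ gives the model of Wu et al. (2017). Taking $v_i=1$ gives common but unknown degrees of freedom.

Let $\theta=(\beta^\top,\gamma^\top,\alpha^\top,\delta^\top)^\top\in\mathbb R^p$. Let $D_i$ be the $4\times p$ block-diagonal matrix with blocks $x_i^\top,z_i^\top,w_i^\top,v_i^\top$. The parameter of $Y_i$ is then

$$
\eta_i(\theta)=\eta_*+D_i\theta,\qquad \eta_*=(0,0,0,\log\nu_*)^\top .
$$

The true value $\theta_0$ has support $S$ of size $s\ge1$. A set used as a subscript selects coordinates or columns, and $\|\cdot\|$ is the Euclidean or operator norm. We fix a compact box $K\subset\mathbb R^4$ with $\eta_*$ in its interior, and let $\nu_K$ be the smallest value of $\nu$ on $K$.

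### 2.2 The estimating function and the estimators

**Proposition 1.** *There is a function $\psi:\mathbb R\times\mathbb R^4\to\mathbb R^4$, depending only on $K$, such that for all $\eta_0\in K$ and all $\eta\in\mathbb R^4$,*

$$
E_{\eta_0}\psi(Y;\eta_0)=0,\qquad (\eta_0-\eta)^\top E_{\eta_0}\psi(Y;\eta)\ge\|\eta_0-\eta\|^2 .\tag{3}
$$

*It has the form*

$$
\psi(y;\eta)=-2\chi_0(\eta)\eta+\sum_{k=1}^N\chi_k(\eta)\{h_k(y)-E_\eta h_k(Y)\}.\tag{4}
$$

*Here the $h_k:\mathbb R\to\mathbb R^4$ are continuous with compact support, $\chi_0,\dots,\chi_N$ is a smooth partition of unity, $\chi_1,\dots,\chi_N$ have compact support, and $\chi_0$ vanishes near $K$.*

By (4), the differences $\psi(y;\eta)-\psi(y';\eta)$ and the first two derivatives of $\psi$ in $\eta$ are uniformly bounded. Put

$$
\Psi(\theta)=\frac1n\sum_{i=1}^nD_i^\top\psi(Y_i;\eta_i(\theta)).
$$

Let $\mathcal H_\tau$ set to zero all coordinates of absolute value at most $\tau$. For a tuning parameter $\tau>0$, define

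$$
\theta^{(0)}=0,\qquad \theta^{(t+1)}=\mathcal H_{\tau_{t+1}}\{\theta^{(t)}+\rho\Psi(\theta^{(t)})\},\qquad \tau_t=\max(\tau,aq_1^t).\tag{5}
$$

The constants $\rho,a,q_1$ and an integer $t_1=O(\log n)$ are specified in Section 3.1. Our first estimator is $\tilde\theta=\theta^{(2t_1)}$. Its support $\hat S$ is the set of selected variables.

The second estimator adds a scoring step. With $B=\log(e+n/|\hat S|^2)$, let

$$
g(y;\eta)=1(|y|\le B)\nabla\log f_\eta(y)-\int_{-B}^B\nabla f_\eta(u)\,du,\qquad
I_B(\eta)=\int_{-B}^B\frac{\nabla f_\eta\nabla f_\eta^\top}{f_\eta}\,du,
$$

where gradients are taken in $\eta$. Set

$$
G(\theta)=\frac1n\sum_iD_{i\hat S}^\top g(Y_i;\eta_i(\theta)),\qquad
\mathcal I_B(\theta)=\frac1n\sum_iD_{i\hat S}^\top I_B(\eta_i(\theta))D_{i\hat S},
$$

and define

$$
\hat\theta_{\hat S}=\tilde\theta_{\hat S}+\mathcal I_B(\tilde\theta)^{-1}G(\tilde\theta),\qquad \hat\theta_{\hat S^c}=0.\tag{6}
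$$

If $\hat S$ is empty or the matrix is singular, take $\hat\theta=\tilde\theta$.

### 2.3 Finite-sample and asymptotic properties

The design, $p$, $s$, $\theta_0$ and $\tau$ may vary with $n$. We use three conditions.

(C1) Model (2) holds with $\theta=\theta_0$, and $\eta_i(\theta_0)\in K$ for every $i$.

(C2) The covariates are nonrandom, with entries bounded in absolute value by $M$.

(C3) For constants $0<\kappa_-\le\kappa_+$ and every $u\in\mathbb R^p$ with at most $C_0s$ nonzero entries,

$$
\kappa_-\|u\|^2\le \frac1n\sum_i\|D_iu\|^2\le\kappa_+\|u\|^2 .
$$

Condition (C3) is the sparse Riesz condition of Zhang and Huang (2008). The constants $C_0$ and $C_1$ are sufficiently large, $b>1$ is defined in Section 3.1, and $c,C>0$ are generic constants. Unless stated otherwise, they depend only on $K,\nu_*,M,\kappa_-,\kappa_+$. The size of the weak coefficients is measured by

$$
W(\tau)=\Big\{\sum_j\theta_{0j}^2\,1(|\theta_{0j}|\le b\tau)\Big\}^{1/2}\le b\sqrt s\,\tau .
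$$

**Theorem 1** (Consistency). *Assume* (C1)–(C3). *Let $\tau\ge C_1\sqrt{\log(ep/s)/n}$ and $1\le\omega\le ns\tau^2$. With probability at least $1-Ce^{-\omega}$, we have $|\hat S|\le Cs$ and*

$$
\|\tilde\theta-\theta_0\|\le C\Big\{\sqrt{\frac{s+\omega}n}+W(\tau)\Big\}.
$$

*In particular, $\|\tilde\theta-\theta_0\|\le C\sqrt s\,\tau$. These conclusions still hold if at most $\omega$ of the responses are replaced by arbitrary values.*

Let $I(\eta)=I_\infty(\eta)$ be the Fisher information of (1). The average information in the true submodel is

$$
\mathcal I_n=\frac1n\sum_iD_{iS}^\top I(\eta_i(\theta_0))D_{iS}.
$$

**Theorem 2** (Oracle property). *Assume* (C1)–(C3) *and*

$$
s=o(\sqrt n),\qquad \tau\ge C_1\sqrt{\log(ep)/n},\qquad n\tau^2\to\infty,\qquad \min_{j\in S}|\theta_{0j}|\ge2b\tau .
$$

(i) (Selection) *We have $\Pr\{\operatorname{sgn}\tilde\theta=\operatorname{sgn}\theta_0\}\to1$, so that $\Pr(\hat S=S)\to1$. Also $\|\tilde\theta-\theta_0\|=O_p(\sqrt{s/n})$.*

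(ii) (Asymptotic normality) *If $\nu_K>2$, the eigenvalues of $\mathcal I_n$ lie in $[c,C]$, and for any nonrandom unit vectors $u_n\in\mathbb R^s$,*

$$
\sqrt n\,u_n^\top\mathcal I_n^{1/2}(\hat\theta_S-\theta_{0S})\xrightarrow{\rm L}N(0,1).\tag{7}
$$

The next result concerns the penalized likelihood

$$
\mathcal L(\theta)=\ell(\theta)-n\sum_{j=1}^pP_\tau(|\theta_j|),\qquad \ell(\theta)=\sum_i\log f_{\eta_i(\theta)}(Y_i).
$$

We require that $P_\tau(0)=0$, that $\liminf_{x\downarrow0}P_\tau(x)/x\ge\tau$, and that $P_\tau$ be constant on $[a_0\tau,\infty)$ for a fixed $a_0>0$. The SCAD and hard thresholding penalties qualify.

**Theorem 3** (Finding the penalized likelihood estimator). *Assume the conditions of Theorem 2. Suppose also that, for some fixed $m$ with $2<m<\nu_K$,*

$$
s^3=o(n^{1-2/m}),\qquad s+\log p=o(n\tau^2),\qquad \min_{j\in S}|\theta_{0j}|\ge2a_0\tau .
$$

*Run the Newton–Raphson iteration for $\ell$ in the coordinates $\hat S$, starting at $\tilde\theta$. With probability tending to one, it converges geometrically to a strict local maximizer $\check\theta$ of $\mathcal L$ on $\mathbb R^p$ with support $S$. Moreover,* (7) *holds for $\check\theta$.*

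**Remark 1:** In fixed dimension, the assumptions of the oracle theorem of Wu et al. (2017) imply (C1)–(C3) for large $n$, with $\nu_K>2$. For (C3), use their nonsingular limiting information and the boundedness of $I(\eta)$ on $K$. Their conditions $\tau\to0$ and $\sqrt n\tau\to\infty$ give the other requirements of Theorem 3. For the SCAD and hard penalties with a common $\tau$, Theorem 3 therefore recovers their conclusion and also locates the maximizer.

## 3. COMPUTATION

### 3.1 Algorithm

Set

$$
L=\max\Big\{\kappa_-,\ \kappa_+\sup_{y,\eta}\|\partial_\eta\psi(y;\eta)\|\Big\},\qquad
\rho=\frac{\kappa_-}{4L^2},\qquad q=\Big(1-\frac{\rho\kappa_-}2\Big)^{1/2}.
$$

Choose $q<q_0<q_1<1$, and then $\varepsilon\in(0,1/4)$ such that

$$
\frac{q+\varepsilon}{1-2\varepsilon}\le q_0.\tag{8}
$$

Put $b=1/\varepsilon$ and $a=\operatorname{diam}(K)/\sqrt{\kappa_-}$. Conditions (C1) and (C3) give $\|\theta_0\|\le a$. Let $t_1$ be the least integer with $\max(a,1)q_1^{t_1}\le1/n$.

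Step 1. Run (5) for $2t_1$ iterations, and record $\tilde\theta$ and $\hat S$.

Step 2. Compute $\hat\theta$ from (6).

Count an evaluation of $\psi$, $g$ or $I_B$ as one operation; these involve only one-dimensional integrals. Step 1 then costs $O(np\log n)$ operations and Step 2 costs $O(n|\hat S|^2+|\hat S|^3)$.

**Remark 2:** The function $\psi$ is fixed once for a given $K$. It does not depend on $n$, $p$, the design or the responses. Our proof of its existence gives neither a closed form nor numerical values for the constants.

### 3.2 Choosing the tuning parameter

The choice $\tau=C_1\sqrt{\log(ep)/n}$ does not require knowledge of $s$. It gives an error of order $\sqrt{s\log(ep)/n}$ in Theorem 1, and it is allowed in Theorem 2 whenever $p\to\infty$. If $s$ is known up to a constant factor, $\log(ep)$ can be replaced by $\log(ep/s)$ for estimation.

## 4. OPTIMALITY OF THE RATES

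The following bounds apply to each of the four regressions, even when the other three are known. They use the standard Fano argument for sparse regression; see Raskutti et al. (2011).

**Theorem 4** (Lower bounds). *Assume* (C2), (C3) *and $\nu_K>2$. Consider one of the four coefficient blocks, of length $p'$, where $p'\ge Cs$ and $s^2\log p'\le n$. Let $\Theta$ consist of the vectors with exactly $s$ nonzero entries, all in this block, for which every $\eta_i(\theta)$ lies in $K$.*

(i) *For every estimator there is a $\theta_0\in\Theta$ at which its error is at least $c\sqrt{s\log(p'/s)/n}$ with probability at least $1/2$.*

(ii) *For every selection rule there is a $\theta_0\in\Theta$ with $\min_{j\in S}|\theta_{0j}|\ge c\sqrt{\log p'/n}$ at which the rule fails to return $S$ with probability at least $1/2$.*

The largest block has $p'\ge p/4$. In the range of Theorem 4, the estimation rate of Theorem 1 and the signal strength of Theorem 2 are therefore optimal up to constants.

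## 5. CONCLUSION

Under (C1)–(C3), the sparse StN model with four linear predictors can be fitted from a zero start at the rates familiar from linear regression. For $s=o(\sqrt n)$ and signals above the threshold, the procedure selects the true model. It is also efficient when $\nu_K>2$.

Several questions remain. Numerical work would need an explicit and well-conditioned choice of $\psi$. We have not shown that $s=o(\sqrt n)$ is necessary in Theorem 2. Finally, Appendix A relies on polynomial tails, so our results do not cover the skew-normal limit $\nu=\infty$.

## APPENDIX A: PROOF OF PROPOSITION 1

We first rule out the only possible obstruction to (3), and then apply a separation theorem.

**Lemma A.** *Fix $\eta\in\mathbb R^4$. Let $\Sigma$ be a positive semidefinite $4\times4$ matrix. Let $\Pi$ be a nonnegative measure on $\{d\in\mathbb R^4:0<\|d\|\le R\}$ with $\int\|d\|^2\,d\Pi<\infty$. If*

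$$
\Sigma\nabla f_\eta(y)+\int d\,\{f_{\eta+d}(y)-f_\eta(y)\}\,d\Pi=0\quad\text{for all }y\in\mathbb R,\tag{A.1}
$$

*then $\Sigma=0$ and $\Pi=0$.*

**Proof.** The substitution $y=\mu\pm\sigma y'$ preserves the form of (A.1). It replaces $d$ by $\Lambda d$ and $\Sigma$ by $\Lambda\Sigma\Lambda$, where $\Lambda=\operatorname{diag}(\pm1/\sigma,1,\pm1,1)$. After changing $R$, we may thus assume that $\eta=(0,0,\lambda,\log\nu)^\top$ with $\lambda\ge0$. The point $\eta+d$ has location $d_1$ and other parameters

$$
\sigma'=e^{d_2/2},\qquad\lambda'=\lambda+d_3,\qquad\nu'=\nu e^{d_4}.
$$

For a smooth function $F$ of $d$, put

$$
T_jF=\sum_k\Sigma_{jk}\partial_kF(0)+\int d_j\{F(d)-F(0)\}\,d\Pi .
$$

By (A.1), each $T_j$ annihilates all linear combinations of the functions $d\mapsto f_{\eta+d}(y)$. Recall that $\Sigma_{jj}=0$ forces the $j$th row and column of $\Sigma$ to vanish. The estimates below are uniform in $\|d\|\le R$ for large $|y|$, with constants depending on $\eta$ and $R$.

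Let $b_d(y)=t_{\nu'}(y/\sigma')/\sigma'$. We have $|t_{\nu'}'(z)/t_{\nu'}(z)|\le C/|z|$ and $|\lambda'|\varphi(\lambda'z)\le C/|z|$. Hence the derivative of $f_{\eta+d}(y)$ in $d_1$ is $O(b_d(y)/|y|)$, and

$$
f_{\eta+d}(y)=b_d(y)\{2\Phi(\lambda'y/\sigma')+O(|d_1|/|y|)\}.\tag{A.2}
$$

For $y>0$, define $e_y(d)=\{f_{\eta+d}(y)+f_{\eta+d}(-y)\}/\{2t_\nu(y)\}$. Note that $e_y(0)=1$. Since $\Phi(x)+\Phi(-x)=1$, equation (A.2) and the formula for the Student density give

$$
\log e_y(d)=-(\nu'-\nu)\log y+g_y(d),\qquad
g_y(d)=\frac{\nu'd_2}2+k(\nu')-k(\nu)+O(\|d\|/y),\tag{A.3}
$$

for a smooth function $k$. In particular, $|g_y(d)|\le C\|d\|$ and

$$
\nabla e_y(0)=\big(0,\ \nu/2,\ 0,\ -\nu\log y+\nu k'(\nu)\big)^\top+O(1/y).
$$

*Step 1: tail weight.* Write $1-e_y=(1-e^{g_y})+e^{g_y}(1-y^{\nu-\nu'})$. Since $|d_4(1-e^{g_y})|\le C\|d\|^2$, the equation $T_4e_y=0$ yields

$$
\nu\Sigma_{44}\log y+\int e^{g_y(d)}d_4(1-y^{\nu-\nu'})\,d\Pi=O(1).
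$$

Both terms are nonnegative, so $\Sigma_{44}=0$. As $y\to\infty$, the quantity $d_4(1-y^{\nu-\nu'})$ increases to $d_4$ if $d_4>0$ and to $+\infty$ if $d_4<0$. Since $e^{g_y}\ge c$, monotone convergence shows that $d_4\ge0$ $\Pi$-almost everywhere and that $\int d_4\,d\Pi<\infty$.

The equation $T_4e_y=0$ now reads $\int d_4(e_y-1)\,d\Pi=0$. On $\{d_4>0\}$ the function $e_y$ is bounded and tends to zero. Dominated convergence gives $\int d_4\,d\Pi=0$, so $d_4=0$ almost everywhere.

*Step 2: scale.* On $\{d_4=0\}$ we have $|e_y(d)-1|\le C\|d\|$ and $e_y(d)\to e^{\nu d_2/2}$. Letting $y\to\infty$ in $T_2e_y=0$ gives

$$
\frac\nu2\Sigma_{22}+\int d_2(e^{\nu d_2/2}-1)\,d\Pi=0 .
$$

Thus $\Sigma_{22}=0$ and $d_2=0$ almost everywhere.

From now on we work in the plane $d_2=d_4=0$. There,

$$
F_y(d):=\frac{f_{\eta+d}(y)}{2t_\nu(y)}=r_y(d)\,\Phi\{\lambda'(y-d_1)\},\qquad r_y(d)=\frac{t_\nu(y-d_1)}{t_\nu(y)} .
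$$

The function $r_y$ is bounded above and away from zero, and its gradient is bounded.

*Step 3: removing the skewing factor.* We claim that

$$
T_1r_y=o(1/y)\quad\text{as }y\to+\infty.\tag{A.4}
$$

Suppose first that $\lambda=0$. By (A.2), $F_y(d)-F_{-y}(d)=2\Phi(d_3y)-1+O(|d_1|/y)$. Applying $T_3$ gives

$$
2\varphi(0)\Sigma_{33}\,y+\int d_3\{2\Phi(d_3y)-1\}\,d\Pi=O(1/y).
$$

The left side is nonnegative and nondecreasing in $y>0$, so it vanishes. Hence $\Sigma_{33}=0$ and $d_3=0$ almost everywhere. On $\{d_3=0\}$ we have $F_y=r_y/2$, which proves (A.4).

Suppose next that $\lambda>0$, and let $y\to-\infty$. On the convex set $\{\lambda'\ge\lambda/2\}$, which contains $d=0$, the function $F_y$ and its gradient are $O(e^{-\lambda^2y^2/10})$. The complement of this set has finite $\Pi$-measure, and $d_3<-\lambda/2$ on it. Therefore $T_3F_y=0$ implies

$$
\int_{\{\lambda'<\lambda/2\}}|d_3|F_y(d)\,d\Pi=O(e^{-\lambda^2y^2/10}).
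$$

On $\{\lambda'\le\lambda/4\}$, however,

$$
F_y(d)\ge c\,\Phi\{-\lambda(|y|+R)/4\}\ge c\,e^{-\lambda^2y^2/20}.
$$

It follows that $\Pi(\lambda'\le\lambda/4)=0$. Now let $y\to+\infty$. On $\{\lambda'\ge\lambda/4\}$, the function $F_y-r_y$ and its gradient are $o(1/y)$. Together with $T_1F_y=0$, this proves (A.4).

*Step 4: location.* We have $|y\{r_y(d)-1\}|\le C|d_1|$. Also $y\{r_y(d)-1\}\to(\nu+1)d_1$ and $y\,\partial_1r_y(0)\to\nu+1$. Multiply (A.4) by $y$ and pass to the limit to obtain

$$
\Sigma_{11}+\int d_1^2\,d\Pi=0.
$$

*Step 5: skewness.* Only the third coordinate remains. The equation $T_3F_1=0$ becomes

$$
\varphi(\lambda)\Sigma_{33}+\int d_3\{\Phi(\lambda+d_3)-\Phi(\lambda)\}\,d\Pi=0 .
$$

Hence $\Sigma_{33}=0$ and $d_3=0$ almost everywhere. Thus $\Sigma=0$, and $\Pi=0$ because $\Pi$ has no mass at the origin. ∎

**Proof of Proposition 1.** Choose $R$ with $K\subset\{\|\eta\|\le R\}$. Let $\mathcal X$ be the compact set of pairs $(u,r)$, where $u$ is a unit vector of $\mathbb R^4$ and $0\le r\le6R$. Put

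$$
Q_{\eta,u,r}(y)=\int_0^1u^\top\nabla f_{\eta+xru}(y)\,dx .
$$

This equals $\{f_{\eta+ru}(y)-f_\eta(y)\}/r$ for $r>0$, and $u^\top\nabla f_\eta(y)$ for $r=0$. For a continuous, compactly supported $h:\mathbb R\to\mathbb R^4$, the function

$$
\Gamma_h(\eta,u,r)=\int u^\top h(y)\,Q_{\eta,u,r}(y)\,dy
$$

is jointly continuous.

Fix $\eta$. We claim that $\Gamma_h(\eta,\cdot,\cdot)>0$ on $\mathcal X$ for some $h$. Otherwise these functions form a linear subspace of $C(\mathcal X)$ that misses the open convex cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, a nonzero finite nonnegative measure $\pi$ annihilates this subspace. Fubini's theorem and continuity in $y$ then give

$$
\int u\,Q_{\eta,u,r}(y)\,d\pi=0\quad\text{for all }y.
$$

Let $\Sigma=\int_{\{r=0\}}uu^\top d\pi$, and let $\Pi$ be the image of $r^{-2}1(r>0)\,d\pi$ under $(u,r)\mapsto ru$. The last display is (A.1), and $\operatorname{tr}\Sigma+\int\|d\|^2d\Pi=\pi(\mathcal X)>0$. This contradicts Lemma A and proves the claim.

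After multiplying $h$ by a constant, continuity and compactness give $\Gamma_h\ge1$ on $U\times\mathcal X$ for a neighborhood $U$ of $\eta$. Cover $\{\|\eta\|\le4R\}$ by finitely many such open sets $U_1,\dots,U_N\subset\{\|\eta\|<5R\}$, with functions $h_1,\dots,h_N$. For $\eta\in U_k$ and $\eta_0=\eta+ru\in K$,

$$
(\eta_0-\eta)^\top(E_{\eta_0}h_k-E_\eta h_k)=r^2\Gamma_{h_k}(\eta,u,r)\ge\|\eta_0-\eta\|^2 .
$$

For $\eta\in U_0=\{\|\eta\|>3R\}$ and $\eta_0\in K$ we have $\|\eta_0-\eta\|\ge2R$, so

$$
(\eta_0-\eta)^\top(-2\eta)\ge2\|\eta_0-\eta\|^2-2R\|\eta_0-\eta\|\ge\|\eta_0-\eta\|^2 .
$$

Take a smooth partition of unity subordinate to $U_0,\dots,U_N$, and define $\psi$ by (4). Averaging these inequalities gives the inequality in (3). Unbiasedness holds because $\chi_0$ vanishes near $K$. ∎

## APPENDIX B: PROOFS OF THE THEOREMS

Write $\eta_i^0=\eta_i(\theta_0)$. Call a set $A$ *admissible* if $S\subset A$ and $|A|\le C_0s$. For such a set, any $b_i\in\mathbb R^4$, and any $u$ supported in $A$, conditions (C3) and (C2) give, respectively,

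$$
\Big\|\frac1n\sum_iD_{iA}^\top b_i\Big\|\le\Big(\frac{\kappa_+}n\sum_i\|b_i\|^2\Big)^{1/2},\qquad
\max_i\|D_iu\|\le C\sqrt s\,\|u\|.\tag{B.1}
$$

Hence, for $\theta$ and $\theta'$ supported in $A$,

$$
\|\{\Psi(\theta)-\Psi(\theta')\}_A\|\le L\|\theta-\theta'\|.\tag{B.2}
$$

We also need a property of thresholding. If $A$ contains the supports of $\theta^*$ and $\mathcal H_{\tau'}(\theta^*+u)$, then

$$
\|\mathcal H_{\tau'}(\theta^*+u)-\theta^*\|\le\frac{\|u_A\|}{1-\varepsilon}+\Big\{\sum_j\theta_j^{*2}\,1(|\theta^*_j|\le b\tau')\Big\}^{1/2}.\tag{B.3}
$$

Indeed, a retained coordinate has error $|u_j|$. A deleted coordinate has error $|\theta_j^*|$, and if this exceeds $b\tau'$ then $|u_j|\ge|\theta^*_j|-\tau'\ge(1-\varepsilon)|\theta_j^*|$.

A variable $X$ is called sub-Gaussian with scale $v$ if $\Pr(|X|>x)\le2e^{-x^2/v^2}$ for all $x>0$. We use Dudley's inequality in the following form (Vershynin, 2018, Theorem 8.1.6). Suppose that $Z$ is a continuous process on $\mathbb R^k$, that $Z(0)=0$, and that $Z(u)-Z(u')$ is sub-Gaussian with scale $v\|u-u'\|$. Then

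$$
\Pr\Big\{\sup_{\|u\|\le R}|Z(u)|>CvR\sqrt{k+x}\Big\}\le2e^{-x}.\tag{B.4}
$$

**Lemma B1.** *For $\omega\ge1$, put $e_A^2=\{s+\omega+|A\setminus S|\log(ep/s)\}/n$. With probability at least $1-Ce^{-\omega}$, for all admissible $A$ and all $\theta$ supported in $A$,*

$$
\|\{\theta+\rho\Psi(\theta)-\theta_0\}_A\|\le q\|\theta-\theta_0\|+C_*e_A .
$$

*The constant $C_*$ does not depend on $C_0$ or $C_1$. The bound also holds if at most $\omega$ responses are altered.*

**Proof.** Fix $A$ and let $\Delta=\theta-\theta_0$. By (3) and (C3), $\Delta^\top E\Psi(\theta)\le-\kappa_-\|\Delta\|^2$. By (4), the centered part of $\Delta^\top\Psi(\theta)$ is

$$
Z(\Delta)=\frac1n\sum_i\sum_{k=1}^N\chi_k(\eta_i^0+D_i\Delta)\,(D_i\Delta)^\top\{h_k(Y_i)-Eh_k(Y_i)\}.
$$

The maps $d\mapsto\chi_k(\eta_i^0+d)\,d$ are uniformly Lipschitz for $k\ge1$. Hoeffding's inequality and (C3) show that $Z$ satisfies the hypothesis of (B.4) with $v=C/\sqrt n$.

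Let $\omega_A=\omega+s+|A\setminus S|\log(p/s)$, so that $|A|+\omega_A\le2ne_A^2$. Apply (B.4) with $R=2^le_A$ and $x=\omega_A+l$, for $l=0,1,\dots$. Outside an event of probability $Ce^{-\omega_A}$, for all $l$,

$$
\sup_{\|\Delta\|\le2^le_A}|Z(\Delta)|\le C2^l\sqrt{2+l}\,e_A^2\le\frac{\kappa_-}84^le_A^2+Ce_A^2 .
$$

For a given $\Delta$, the least $l$ with $\|\Delta\|\le2^le_A$ satisfies $4^le_A^2\le4\|\Delta\|^2+e_A^2$. Therefore

$$
\Delta^\top\Psi(\theta)\le-\frac{\kappa_-}2\|\Delta\|^2+Ce_A^2 .
$$

Applying (B.4) to $u\mapsto u^\top\Psi(\theta_0)$ gives $\|\Psi(\theta_0)_A\|\le Ce_A$, outside an event of probability $2e^{-\omega_A}$. With (B.2) we obtain

$$
\|\{\Delta+\rho\Psi(\theta)\}_A\|^2\le(1-\rho\kappa_-+2\rho^2L^2)\|\Delta\|^2+Ce_A^2=q^2\|\Delta\|^2+Ce_A^2 .
$$

A union bound over $A$ is possible because

$$
\sum_Ae^{-\omega_A}\le e^{-\omega-s}\sum_{k\ge0}\frac{p^k}{k!}\Big(\frac sp\Big)^k=e^{-\omega}.
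$$

Finally, by (4) and (B.1), altering at most $\omega$ responses changes $\Psi(\theta)_A$ by at most $C\sqrt{\omega/n}\le Ce_A$ in norm. ∎

**Proof of Theorem 1.** Work on the event of Lemma B1, and take $C_1\ge\max(1,C_*/\varepsilon)$. With $e_S=\sqrt{(s+\omega)/n}$, we then have

$$
C_*e_A\le C_*e_S+\varepsilon\tau|A\setminus S|^{1/2}.\tag{B.5}
$$

Choose $C_2\ge1$ with $q_0/q_1+\max(2C_*,b)/C_2\le1$, and set

$$
R_t=C_2\{e_S+W(\tau)+\sqrt s\,aq_1^t\}.
$$

Since $n\tau^2\ge1$ and $\omega\le ns\tau^2$, we have $R_t\le C_3\sqrt s\,\tau_t$ with $C_3=C_2(b+3)$. Take $C_0\ge2C_3^2+2$.

We show by induction that $\|\theta^{(t)}-\theta_0\|\le R_t$. This holds for $t=0$ because $\|\theta_0\|\le a$. Assume it for $t$, and let $F_t=\operatorname{supp}(\theta^{(t)})\setminus S$. Each coordinate in $F_t$ exceeds $\tau_t$ in absolute value. Thus $\tau_t|F_t|^{1/2}\le R_t$ and $|F_t|\le C_3^2s$.

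Let $u=\theta^{(t)}+\rho\Psi(\theta^{(t)})-\theta_0$. Take any $F\subset F_{t+1}$ with $|F|\le C_3^2s+1$. The set $A=S\cup F_t\cup F$ is admissible, and $\tau_{t+1}|F|^{1/2}\le\|u_A\|$. Lemma B1 and (B.5) give

$$
\|u_A\|\le qR_t+C_*e_S+\varepsilon(R_t+\|u_A\|).
$$

We have $R_t\le R_{t+1}/q_1$ and $W(\tau_{t+1})\le W(\tau)+b\sqrt s\,aq_1^{t+1}$. By (8) and the choice of $C_2$,

$$
\frac{\|u_A\|}{1-\varepsilon}+W(\tau_{t+1})\le q_0R_t+2C_*e_S+W(\tau_{t+1})\le R_{t+1}.\tag{B.6}
$$

In particular, $|F|\le R_{t+1}^2/\tau_{t+1}^2\le C_3^2s$. So $F_{t+1}$ has no subset of size $\lfloor C_3^2s\rfloor+1$, and we may take $F=F_{t+1}$. Now (B.3) and (B.6) complete the induction.

For every $t\ge t_1$ we have $\tau_t=\tau$ and $R_t\le C\{e_S+W(\tau)\}$. Taking $t=2t_1$ proves the theorem. ∎

For the remaining proofs, identify vectors in $\mathbb R^S$ with their extensions by zero, and define the seminorm

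$$
[u]=\Big(\frac1n\sum_i\|D_iu\|^4\Big)^{1/4}.
$$

For $u$ supported in $S$, (B.1) and (C3) give $[u]^2\le C\sqrt s\,\|u\|^2$.

**Lemma B2.** *Let $(\zeta_i,V_i)\in\mathbb R^4\times\mathbb R^{4\times4}$ be independent, centered and uniformly bounded pairs. Let $Q$ be a nonrandom $s\times s$ matrix of bounded norm, and put $\xi=Qn^{-1}\sum_iD_{iS}^\top\zeta_i$. Then $u^\top\xi$ is sub-Gaussian with scale $C\|u\|/\sqrt n$ for each fixed $u$. Moreover, each of*

$$
\|\xi\|^2,\qquad[\xi]^2,\qquad\Big\|\frac1n\sum_iD_{iS}^\top V_iD_{iS}\,\xi\Big\|
$$

*is $O_p(s/n)$.*

**Proof.** The first assertion follows from Hoeffding's inequality and (C3). It gives $E\|\xi\|^2\le Cs/n$. It also gives $E\|D_i\xi\|^4\le Cs^2/n^2$, because the rows of $D_{iS}$ have norm at most $M\sqrt s$.

The last quantity is $n^{-2}\|\sum_{i,l}X_{il}\|$, where $X_{il}=D_{iS}^\top V_iQ_{il}\zeta_l$ and $Q_{il}=D_{iS}QD_{lS}^\top$. By (C2) and (C3), $\|Q_{ii}\|\le Cs$ and $\sum_l\|Q_{il}\|^2\le Cns$. By (B.1), the terms with $i=l$ contribute at most $Cs/n$. Two off-diagonal terms are uncorrelated unless they have the same unordered pair of indices. Hence

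$$
E\Big\|\sum_{i\ne l}X_{il}\Big\|^2\le2\sum_{i\ne l}E\|X_{il}\|^2\le Cn^2s^2 .\qquad ∎
$$

**Proof of Theorem 2.** *Part* (i). Choose $\omega\to\infty$ so slowly that $\omega\le n\tau^2$ and $s(s+\omega)/n\to0$. Since $W(\tau)=0$, the proof of Theorem 1 shows that, with probability tending to one, for all $t\ge t_1$,

$$
\|\theta^{(t)}-\theta_0\|\le C\sqrt{(s+\omega)/n},\qquad|F_t|\log(ep)\le C(s+\omega).
$$

By (B.1), the predictors of these iterates are uniformly within $o(1)$ of the true predictors. The sets $A_t=S\cup F_t\cup F_{t+1}$ belong to a nonrandom family $\mathcal A$ of at most $e^{C(s+\omega)}$ admissible sets.

Let $V_i=-\partial_\eta\psi(Y_i;\eta_i^0)$, $\hat J=n^{-1}\sum_iD_i^\top V_iD_i$ and $J=E\hat J$. Letting $\eta\to\eta_0$ in (3) gives

$$
d^\top E_{\eta_0}\{-\partial_\eta\psi(Y;\eta_0)\}\,d\ge\|d\|^2\qquad(\eta_0\in K,\ d\in\mathbb R^4).\tag{B.7}
$$

Thus $u^\top Ju\ge\kappa_-\|u\|^2$ on admissible supports, and $\|J_{SS}^{-1}\|\le1/\kappa_-$. Define

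$$
\xi=J_{SS}^{-1}\Psi(\theta_0)_S,\qquad\theta^*=\theta_0+\xi .
$$

Lemma B2 applies to $\xi$, and gives $\max_i\|D_i\xi\|=O_p(s/\sqrt n)=o_p(1)$. For $C_1$ large it also gives $\Pr(\|\xi\|_\infty>\tau)\le2pe^{-cn\tau^2}\to0$. Hence $|\theta_j^*|>b\tau$ for all $j\in S$, with probability tending to one. We shall show that the iterates approach $\theta^*$.

First we prove a contraction around $\theta^*$. For a unit vector $u$ with admissible support, $\sum_i\|D_iu\|^4\le Cns$. So $u^\top(\hat J-J)u$ is sub-Gaussian with scale $C\sqrt{s/n}$. Take a $1/4$-net, of size at most $9^{C_0s}$, of the unit sphere on each $A\in\mathcal A$. A union bound shows that the supremum of $|u^\top(\hat J-J)u|$ over these spheres is $O_p(\sqrt{s(s+\omega)/n})=o_p(1)$.

The second derivatives of $\psi$ are bounded. It follows that, with probability tending to one, for all $t\ge t_1$,

$$
(\theta^{(t)}-\theta^*)^\top\{\Psi(\theta^{(t)})-\Psi(\theta^*)\}\le-\frac{\kappa_-}2\|\theta^{(t)}-\theta^*\|^2 .
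$$

Together with (B.2), this yields

$$
\big\|\big(\theta^{(t)}-\theta^*+\rho\{\Psi(\theta^{(t)})-\Psi(\theta^*)\}\big)_{A_t}\big\|\le q\|\theta^{(t)}-\theta^*\|.\tag{B.8}
$$

Next we bound $\Psi(\theta^*)$. Taylor's formula gives

$$
\Psi(\theta^*)=\{\Psi(\theta_0)-J\xi\}-(\hat J-J)\xi+\mathcal R .
$$

We treat the three terms in turn.

- The first term vanishes on $S$. For $j\notin S$ we have $\|J_{jS}\|\le C$, so its $j$th coordinate is sub-Gaussian with scale $C/\sqrt n$. For $C_1$ large, all coordinates are at most $\varepsilon\tau/(2\rho)$ in absolute value, with probability tending to one.
- On $S$, the second term has norm $O_p(s/n)$ by Lemma B2. By Hoeffding's inequality, its other coordinates are bounded by $\max_{j,k}|\hat J_{jk}-J_{jk}|\,\|\xi\|_1=O_p(\tau s/\sqrt n)=o_p(\tau)$.
- By (B.1), $\|\mathcal R_A\|\le C[\xi]^2=O_p(s/n)$, uniformly over admissible $A$.

So there is an $r_n=O_p(s/n)$ such that, with probability tending to one,

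$$
\rho\|\Psi(\theta^*)_A\|\le\varepsilon\tau|A\setminus S|^{1/2}+r_n\quad\text{for all admissible }A.\tag{B.9}
$$

Put $\mathcal E_t=\|\theta^{(t)}-\theta^*\|$, and note that $\tau|A_t\setminus S|^{1/2}\le\mathcal E_t+\mathcal E_{t+1}$. Combining (B.3), (B.8) and (B.9) gives

$$
(1-\varepsilon)\mathcal E_{t+1}\le q\mathcal E_t+\varepsilon(\mathcal E_t+\mathcal E_{t+1})+r_n .
$$

By (8), $\mathcal E_{t+1}\le q_0\mathcal E_t+2r_n$. Since $\mathcal E_{t_1}=o_p(1)$ and $q_0^{t_1}\le1/n$,

$$
\|\tilde\theta-\theta_0-\xi\|=O_p(s/n).\tag{B.10}
$$

This is $o_p(\tau)$, whereas a selected coordinate outside $S$ would contribute more than $\tau$. On $S$ the signs are correct, because $\|\xi\|_\infty\le\tau$ and $|\theta_{0j}|\ge2b\tau$. The rate in (i) follows from (B.10) and Lemma B2.

*Part* (ii). We start with bounds on the likelihood. The first derivative of $\log\Phi(x)$ is $O(1+|x|)$, and its second and third derivatives are bounded. Differentiating (1) therefore gives, uniformly for $\eta$ in a compact neighborhood of $K$,

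$$
\|\nabla^j\log f_\eta(y)\|\le C(1+|y|)^{\max(j,2)},\qquad j=1,2,3.\tag{B.11}
$$

With $z=(y-\mu)/\sigma$, we also have $\|\nabla\log f_\eta(y)\|\le C(1+|z|)\{1+\varphi(\lambda z)/\Phi(\lambda z)\}$. Fix $2<m<\nu_K$; constants may now depend on $m$. The function $\Phi(1+\varphi/\Phi)^m$ is bounded, so

$$
\sup_{\eta\in K}E_\eta\{\|\nabla\log f_\eta(Y)\|^m+|Y|^m\}<\infty.\tag{B.12}
$$

Since $\nu_K>2$, the first two derivatives of $f_\eta$ have an integrable majorant near $K$. The score thus has mean zero, and the information identity holds.

By (4), the matrix in (B.7) equals $E_{\eta_0}\{\psi\,\nabla\log f_{\eta_0}^\top\}$. As $\psi$ is bounded on $\mathbb R\times K$, the Cauchy–Schwarz inequality gives $\|d\|^2\le C\|d\|\{d^\top I(\eta_0)d\}^{1/2}$. With (B.12) and (C3), this proves the eigenvalue bounds for $\mathcal I_n$.

By (i), we may replace $\hat S$ by $S$ in (6). Then $B=\log(e+n/s^2)$ is nonrandom and tends to infinity. By (B.12), both $I_B(\eta)$ and $\operatorname{Cov}_\eta g(Y;\eta)$ converge to $I(\eta)$ uniformly on $K$. Direct calculation gives

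$$
E_\eta g(Y;\eta)=0,\qquad E_\eta\partial_\eta g(Y;\eta)=-I_B(\eta).
$$

By (B.11), $g$, its first two derivatives, $I_B$ and the first derivative of $I_B$ are all $O(B^6)$ near $K$.

Write $\mathcal I_0=\mathcal I_B(\theta_0)$, $\tilde{\mathcal I}=\mathcal I_B(\tilde\theta)$, $\Delta=\tilde\theta-\theta_0$ and $\xi'=\mathcal I_0^{-1}G(\theta_0)$. We have $\|\mathcal I_0-\mathcal I_n\|\to0$ and $\|\tilde{\mathcal I}-\mathcal I_0\|=O_p(B^6s/\sqrt n)=o_p(1)$. By (B.10) and Lemma B2,

$$
[\Delta]^2=O_p(s/n),\qquad[\xi']^2=O_p(B^{12}s/n).
$$

Definition (6) gives the identity

$$
\tilde{\mathcal I}(\hat\theta-\theta_0-\xi')=\{G(\tilde\theta)-G(\theta_0)+\mathcal I_0\Delta\}+(\tilde{\mathcal I}-\mathcal I_0)(\Delta-\xi').
$$

The term in braces equals $\{\partial G(\theta_0)+\mathcal I_0\}\Delta$, up to a remainder of norm at most $CB^6[\Delta]^2$. Split $\Delta=\xi+(\Delta-\xi)$. Lemma B2 applies to the first part. For the second, use (B.10) and $\|\partial G(\theta_0)+\mathcal I_0\|\le CB^6$. The term in braces is therefore $O_p(B^6s/n)$.

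By (B.1), the last term of the identity has norm at most $CB^6[\Delta][\Delta-\xi']$. Consequently,

$$
\|\hat\theta-\theta_0-\xi'\|=O_p(B^{12}s/n)=o_p(n^{-1/2}),
$$

where the last step uses $B=\log(e+n/s^2)$ and $n/s^2\to\infty$.

Finally, $\sqrt n\,u_n^\top\mathcal I_n^{1/2}\xi'$ is a sum of independent centered variables whose variance tends to one. By (B.1), (B.12) and (C3), the sum of their absolute $m$th moments is $O\{(s/n)^{(m-2)/2}\}\to0$. Lyapunov's theorem gives (7). ∎

**Proof of Theorem 3.** Put $\Xi_i=1+|Y_i|$ and $\epsilon_n=sn^{1/m-1/2}$. The sparsity assumption says that $\sqrt s\,\epsilon_n\to0$. Since $m<\nu_K$, we have $\max_i\Xi_i\le n^{1/m}$ with probability tending to one.

Let $V_i$ be any $4\times4$ matrix-valued function of $Y_i$ with $\|V_i\|\le C\Xi_i^2$. Then

$$
\Big\|\frac1n\sum_iD_{iS}^\top(V_i-EV_i)D_{iS}\Big\|=O_p(\epsilon_n).\tag{B.13}
$$

To see this, truncate at $\Xi_i\le n^{1/m}$. The centered truncated sum has expected squared Frobenius norm at most $Cs^2n^{2/m-1}=C\epsilon_n^2$. By (B.12) and (C3), truncation changes the mean by at most $Cn^{2/m-1}\le C\epsilon_n^2$ in operator norm.

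Let $H(\theta)=-n^{-1}\nabla_S^2\ell(\theta)$. For fixed $R$, let $\mathcal B_R$ be the set of vectors supported in $S$ with $\|\theta-\theta_0\|\le R\sqrt{s/n}$. On $\mathcal B_R$, (B.1) and (B.11) show that the Hessian in $\eta$ of the $i$th log density differs from its value at $\theta_0$ by at most

$$
CR\,\Xi_i^3s/\sqrt n\le CR\,\epsilon_n\Xi_i^2 ,
$$

with probability tending to one. Apply (B.13) to the Hessians at $\theta_0$, and to $\Xi_i^2$ times the identity. This gives

$$
\Big\|\frac1n\sum_i\Xi_i^2D_{iS}^\top D_{iS}\Big\|=O_p(1),\qquad
\sup_{\theta\in\mathcal B_R}\|H(\theta)-\mathcal I_n\|=O_p(\epsilon_n).\tag{B.14}
$$

The vector $U=n^{-1}\nabla_S\ell(\theta_0)$ has norm $O_p(\sqrt{s/n})$, and $\ell/n$ is strongly concave on $\mathcal B_R$ by (B.14). For large $R$, with limiting probability as close to one as desired, $\ell$ thus has a unique stationary point $\check\theta$ in $\mathcal B_R$, and both $\check\theta$ and $\tilde\theta$ lie in $\mathcal B_{R/4}$.

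A Newton step maps $\theta-\check\theta$ to $H(\theta)^{-1}\{H(\theta)-\bar H\}(\theta-\check\theta)$, where $\bar H$ is the average of $H$ over the segment from $\check\theta$ to $\theta$. By (B.14), each step contracts by a factor $O_p(\epsilon_n)$. The iterates stay in $\mathcal B_R$ and converge geometrically to $\check\theta$. Their limit does not depend on $R$, so this holds with probability tending to one.

The score equation and (B.14) give

$$
\|\check\theta-\theta_0-\mathcal I_n^{-1}U\|=O_p(\epsilon_n\sqrt{s/n})=o_p(n^{-1/2}).
$$

Lyapunov's theorem yields (7) as before.

It remains to check local maximality in $\mathbb R^p$. Symmetrization and the sub-Gaussian maximal inequality, with (C2) and (B.12), give $E\max_j|n^{-1}\partial_j\ell(\theta_0)|\le C\sqrt{\log(ep)/n}$. By (B.11), the Cauchy–Schwarz inequality and (B.14),

$$
\max_j\frac1n|\partial_j\ell(\check\theta)-\partial_j\ell(\theta_0)|\le\frac Cn\sum_i\Xi_i^2\|D_i(\check\theta-\theta_0)\|=O_p(\sqrt{s/n}).
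$$

Hence $\|\nabla\ell(\check\theta)\|_\infty=o_p(n\tau)$. Also $|\check\theta_j|>a_0\tau$ for all $j\in S$ with probability tending to one, so the penalty is locally constant in these coordinates.

For a sufficiently small perturbation $u$, the part $u_{S^c}$ raises $\ell$ by at most $n\tau\|u_{S^c}\|_1/4$ and raises the penalty term by at least $n\tau\|u_{S^c}\|_1/2$. Therefore

$$
\mathcal L(\check\theta+u)-\mathcal L(\check\theta)\le\ell(\check\theta+u_S)-\ell(\check\theta)-\frac{n\tau}4\|u_{S^c}\|_1,
$$

which is negative for $u\ne0$. ∎

**Proof of Theorem 4.** By Taylor's formula, (B.11) and (B.12), the Kullback–Leibler divergence between $f_\eta$ and $f_{\eta'}$ is at most $C\|\eta-\eta'\|^2$ on $K$. By (C3), the divergence between the sample laws at $\theta,\theta'\in\Theta$ is at most $Cn\|\theta-\theta'\|^2$.

Fano's inequality states that any test among $N$ laws with pairwise divergences at most $D$ has maximal error probability at least $1-(D+\log2)/\log N$. We apply it to vectors whose $s$ nonzero entries all equal some $x\le c\sqrt{\log p'/n}$. For small $c$ these belong to $\Theta$, since $\|D_i\theta\|\le Msx\le Mc$ and $\eta_*$ is interior to $K$.

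For (i), the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives $N$ supports of size $s$, with pairwise symmetric differences at least $s/2$ and $\log N\ge cs\log(p'/s)$. Take $x$ to be a small multiple of $\sqrt{\log(p'/s)/n}$. Then $D\le Cnsx^2\le(\log N)/4$, and the vectors are at least $x\sqrt{s/2}$ apart. Fano's inequality, applied to the test that picks the vector nearest to the estimator, proves (i).

For (ii), fix $s-1$ active coordinates and let the last one range over the remaining $N=p'-s+1$ positions. Take $x$ to be a small multiple of $\sqrt{\log p'/n}$. Then $D\le Cnx^2\le(\log N)/4$, and Fano's inequality applies again. ∎
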